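# SAOC: SCREENED AND AUDITED OUTPUT CORRECTION WITH MINIMAX CERTIFICATES UNDER DELAY AND DRIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sparse, delayed measurements can correct a frozen PDE surrogate. The finite-sample theorem for Block-Recursive Output Correction (BROC) gives a sufficient condition for the correction to help on the full field. That condition involves unobserved residuals and deteriorates with feature conditioning. We introduce *Screened and Audited Output Correction* (SAOC). Under BROC's sampling assumptions, including arbitrarily dependent sensor masks, its screened estimate implies BROC's bound up to a universal constant and removes the feature bound and the condition numbers. With held-out probes, SAOC computes its certificate from the measurements and declared error budgets. For static or mobile sensors and a common feature covariance, we determine the smallest certifiable signal up to universal constants, for every drift envelope. With mobile sensors, drift rate $\Lambda$, delay $\Delta$, per-block variance $V$, dimension $d$ and $\ell\asymp\log(1/\delta)$, this signal is of order

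$$\Lambda\Delta+\big(\Lambda V(\sqrt{d\ell}+\ell)\big)^{1/3}+(\Lambda^3\Delta^2dV)^{1/5}.$$

Excess-risk bounds require order $\Lambda\Delta+(\Lambda dV)^{1/3}$, which can be polynomially larger. The fifth-root term is an unavoidable interaction of delay with sparse sensing.

## 1 INTRODUCTION

A surrogate deployed on a physical system makes errors that a few sensors can partly reveal. BROC (Anonymous, 2026) regresses these errors on the local forecast and applies the fitted affine map everywhere. Its Theorem 7, made explicit for random sensors in its Corollary 3, bounds the resulting reduction in future full-field risk.

That bound leaves open when improvement can actually be certified. The signal it refers to is not observed. Its sampling penalty grows with the number of entries in the correction matrix and with the inverse of the smallest regularized feature eigenvalue. No lower bound shows which of these costs are necessary.

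Our starting point is that two kinds of drift have different costs. Drift within the observed history does not depend on the sensor draw, so it rarely aligns with the estimation error. A certificate covering every subsequent evolution, as BROC's does, must also survive drift directed against the issued correction. Separating the two requires control of the estimation error in fixed, unknown directions, even when the sensor masks are dependent.

We introduce SAOC to provide this control. It screens probes with a matrix barrier, estimates a correction direction, and sets its magnitude on held-out probes. The paper makes three contributions:

- We strengthen BROC's finite-sample bound, for a new observer, under weaker assumptions (Theorem 1).
- We give a computable certificate and show that its dependence on signal, sampling and both kinds of drift is optimal in order (Theorem 2 and Proposition 2).
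- We determine the minimax certification threshold under delay and drift (Theorem 3), and show that unrestricted dependence between masks raises the cost of certification (Proposition 3).

## 2 RELATED WORK

**Correction and regression under drift.** BROC is the closest work, and we adopt its model and risk expansion. Huang et al. (2026) use online certificates to calibrate frozen forecasters. Balachandran (2026) audits a given model update; under drift, that audit concerns a weighted average of past risks. With known covariance and independent samples, Mourtada et al. (2022) combine the estimators of Tsybakov (2003) and Lugosi & Mendelson (2019) to attain excess risk of order $(d+\ell)/n$. Huang & Wang (2025) and Brock & Nagler (2026) treat drifting risks; the latter obtain order $(\Lambda d)^{2/3}$, up to logarithms, under Lipschitz drift. Such a bound proves improvement only once the squared signal exceeds it. Our certificates operate below that level.

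**Detection and concentration.** The scale $\sqrt{d\ell}+\ell$ is familiar from Gaussian signal detection (Baraud, 2002; Ingster & Suslina, 2003), whose mixture argument we use. Kong & Valiant (2018) estimate explained variance from order $\sqrt d$ independent samples under fourth-moment conditions. Lee & Valiant (2022) obtain the optimal leading constant in very high-dimensional mean estimation by trimming. None of these works certifies a predictor on a drifting future. Our proofs use the ordered estimator of Raj (1956), the barrier method (Batson et al., 2012; Srivastava & Vershynin, 2013), an inequality of Delyon (2009), Gaussian mixtures (de la Peña et al., 2004), and partitions into independent families (Janson, 2004).

## 3 SCREENED AND AUDITED OUTPUT CORRECTION

### 3.1 Residuals and future gain

Fix a decision. Each matured block $s$ has a grid $\Omega_s$ of $N_s$ locations and a weight $w_s>0$, with $\sum_sw_s=1$. BROC's normalized forgetting weights are one choice. At location $j$, the forecast $z_{s,j}\in\mathbb R^q$ gives the feature $\varphi_{s,j}=[1;z_{s,j}]\in\mathbb R^d$, which is known on the whole grid. The clean residual is $r_{s,j}\in\mathbb R^q$. We observe $r^{\rm obs}_{s,j}=r_{s,j}+\varepsilon_{s,j}$ on a mask $S_s$ of $m_s$ locations.

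Write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. Define

$$\Sigma=\sum_s\frac{w_s}{N_s}\sum_j\varphi_{s,j}\varphi_{s,j}^\top,\qquad K=\sum_s\frac{w_s}{N_s}\sum_j\varphi_{s,j}r_{s,j}^\top,\qquad H=\Sigma+\rho I,$$

where $\rho\ge0$ and $H\succ0$. The full-field correction is $W^F=H^{-1}K$. Put $\theta=H^{-1/2}K$ and call $a=\|\theta\|$ the *signal*.

A future field with moments $(\Sigma^+,K^+)$ gives the correction $z\mapsto z+W^\top[1;z]$ the risk reduction

$$\mathcal G(W)=2\langle W,K^+\rangle-\langle W,\Sigma^+W\rangle.\tag{1}$$

Write $\theta^+=H^{-1/2}K^+$ and $\widetilde\Sigma^+=H^{-1/2}\Sigma^+H^{-1/2}$.

Drift is described by declared budgets $D_0,D_1\ge0$ and $\kappa>0$. An unknown, nonrandom *anchor* $\theta^\circ$ satisfies $\|\theta^\circ-\theta\|\le D_0$. A future is *admissible* if

$$\|\theta^+-\theta^\circ\|\le D_1,\qquad\widetilde\Sigma^+\preceq\kappa I.$$

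Typically the anchor is the latest matured block and $D_1$ is the drift accumulated during the delay. Taking $D_1=0$ describes a single future fixed in advance.

### 3.2 Screened estimate

Partition the blocks into *chains*, so that masks in the same chain are mutually independent. Singleton chains are always allowed. Choose weights $p_g>0$ on the chains with $\sum_gp_g=1$. For $\delta\in(0,1)$, set

$$\ell=\log(23/\delta),\qquad h=\sqrt{d\ell}+\ell,\qquad M=h/\ell,$$

$$x_{s,j}=w_sH^{-1/2}\varphi_{s,j},\qquad\Gamma_s=\frac1{m_sN_s}\sum_jx_{s,j}x_{s,j}^\top,\qquad\Gamma_g=\sum_{s\in g}\Gamma_s,\qquad\Gamma=\sum_s\Gamma_s.$$

List the probes of chain $g$ block by block, using an independent uniform order within each block. If probe $i$ is location $j$ of block $s$ and has $n$ predecessors in that block, put

$$y_i=\frac{N_s-n}{m_sN_s}x_{s,j},\qquad\check y_i=\frac{m_s-n-1}{m_sN_s}x_{s,j},\qquad A_i=\frac{\Gamma_s}{m_s}.$$

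Work on the range of $\Gamma_g$, omitting chains with $\Gamma_g=0$. From $B_0=M\Gamma_g$, compute

$$\begin{aligned}B_i'&=B_{i-1}+3MA_i,\\ \xi_i&=\mathbf 1\{y_i^\top(B_i')^{-1}y_i\le\tfrac12,\ \|y_i\|^2\le\operatorname{tr}\Gamma_g/\ell\},\\ B_i&=B_i'-\xi_iy_iy_i^\top.\end{aligned}\tag{2}$$

Summing over all chains gives

$$\widehat\theta=\sum_i(\xi_iy_i+\check y_i)(r_i^{\rm obs})^\top,\qquad\widehat W=H^{-1/2}\widehat\theta.\tag{3}$$

With residual bound $L_r$ and noise level $\sigma$, the error scales are

$$\nu_r=L_r\Big\|\sum_g\Gamma_g/p_g\Big\|_2^{1/2},\qquad\nu_\varepsilon=3\sigma\sqrt{q\|\Gamma\|_2},\qquad\nu=\nu_r+\nu_\varepsilon,\qquad\eta=6\nu\sqrt h.$$

For $k$ equally weighted blocks with $m$ probes each, $\Gamma\preceq I/(mk)$. Hence, for all features,

$$\nu\le\nu_k:=L_r/\sqrt{n_k}+3\sigma\sqrt{q/(mk)}.\tag{4}$$

Here $n_k=m$ for equally weighted singleton chains, which covers *static* sensors. For *mobile* sensors, redrawn independently in every block, one chain gives $n_k=mk$.

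### 3.3 Audit and prediction

Let $R=\|\widehat\theta\|$ and $U=\widehat\theta/R$. A level $v$ determines a correction and a claimed gain:

$$W[v]=\kappa^{-1}(v-D_1)_+H^{-1/2}U,\qquad\mathsf C[v]=\kappa^{-1}(v-D_1)_+^2.$$

If $R=0$, both are zero.

The audit reads at least $\alpha m_s$ further probes in each $\Omega_s\setminus S_s$, where $0<\alpha\le1$. On these reduced grids, apply (2)–(3) with $d=q=1$ to the scalars

$$x'_{s,j}=(1-m_s/N_s)\|U^\top x_{s,j}\|,\qquad r'^{\,\rm obs}_{s,j}=\frac{\langle U^\top x_{s,j},r^{\rm obs}_{s,j}\rangle}{\|U^\top x_{s,j}\|},$$

with $0/0=0$. Call the result $\widehat\theta'$. With coverage $\pi=\max_sm_s/N_s$, set

$$T=\widehat\theta'+\sum_s\frac1{N_s}\sum_{j\in S_s}\langle U^\top x_{s,j},r^{\rm obs}_{s,j}\rangle,\qquad b=9\nu\sqrt{\ell/\alpha}+\nu_\varepsilon\sqrt{\pi d},$$

$$\widehat a=\sqrt{R(T-b)_+},\qquad\widehat v=(\widehat a^2-D_0\widehat a-2D_0\eta)_+/R.$$

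SAOC issues $W[\widehat v]$ with certificate $\mathsf C[\widehat v]$. All steps take polynomial time.

## 4 GUARANTEES

Under arbitrarily dependent masks, Theorem 1 gives, for a fixed future and with probability at least $1-\delta$,

$$\mathcal G(\widehat W)\ge\mathcal G(W^F)-2\eta\zeta-\|\widetilde\Sigma^+\|_2(\nu\sqrt d+\eta)^2,\qquad\zeta=\|\theta^+-\widetilde\Sigma^+\theta\|.\tag{5}$$

Without noise and at fixed confidence, the coefficient of the misalignment $\zeta$ is of order $L_rd^{1/4}/\sqrt m$. BROC's corresponding coefficient contains $\sqrt{dq/m}$, where $q=d-1$, together with conditioning factors. Appendix A.4 gives the full comparison.

With an audit, Theorem 2 gives, simultaneously for all admissible futures,

$$\mathcal G(W[\widehat v])\ge\mathsf C[\widehat v]\ge\frac1\kappa\left(\frac{a}{\sqrt{a^2+d\nu^2}}\,(a-D_0-12\omega)-D_1\right)_+^2.\tag{6}$$

Here $\omega=\max\{\eta,b,(b\nu\sqrt d)^{1/2}\}$, which is at most $10\nu\sqrt{h/\alpha}$ when $\sigma=0$ or $\pi d\le\ell$. The fraction measures how well the estimated direction aligns with the signal. It discounts the signal and $D_0$ together, but it does not discount $D_1$.

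This asymmetry contributes $D_1\nu\sqrt d$ to the squared certification threshold. Theorem 3 shows that the term is necessary and that the best window attains the minimax threshold. Corollary 1 evaluates the threshold under Lipschitz drift. Appendix A contains the assumptions, formal statements and proofs.

## 5 DISCUSSION

The results are theoretical. The constants are conservative, and we claim no numerical advantage at the dimensions of BROC's benchmarks. SAOC stores the probes in its window, and its certificate needs valid residual, noise and drift budgets. It requires random masks, whereas BROC's deterministic inequality also describes fixed layouts through their realized errors.

The lower bounds use noise that is correlated across output coordinates, as BROC's assumptions allow. Independent coordinates may permit a better dependence on $q$. Theorem 3 concerns large grids, and we do not determine the optimal dependence on $\pi$ under dense, noisy sensing.

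## 6 CONCLUSION

Screening removes feature conditioning from the full-field guarantee, and auditing makes the guarantee computable for weak signals. The resulting threshold is optimal up to constants in dimension, confidence, sensor count, noise, drift and delay.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## A THEORETICAL DETAILS

### A.1 Notation and sampling protocol

We condition on the clean matured fields and on an exogenous arrival schedule. A variable $X$ is $c$-sub-Gaussian if $\mathbb Ee^{tX}\le e^{c^2t^2/2}$ for all real $t$.

**Assumption 1.** The residuals satisfy $\|r_{s,j}\|\le L_r$, with $L_r>0$. Each $S_s$ is a uniform $m_s$-subset of $\Omega_s$. Masks in a chain are independent, and the dependence between chains is arbitrary.

**Assumption 2.** Given the masks, the noise vectors are independent and each coordinate is $\sigma$-sub-Gaussian.

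With singleton chains, these are the hypotheses of BROC's Corollary 3 without its feature bound.

**Assumption 3 (audit).** Given all masks $S_s$ and their readings, the audit masks and readings satisfy Assumptions 1–2 on the grids $\Omega_s\setminus S_s$, with the same chains.

With noise independent across readings, this holds if one static mask is split at random into two fixed parts. It also holds if each mobile mask is split independently.

A procedure returning $(W,\mathsf C)$ is *$\delta$-valid* on a class if, on every instance, with probability at least $1-\delta$, we have $\mathcal G(W)\ge\mathsf C$ for all admissible futures.

### A.2 Formal results

**Proposition 1.** *Let $d,q\ge1$ and let $x_{s,j}\in\mathbb R^d$ be arbitrary known vectors. Put $\theta=\sum_sN_s^{-1}\sum_jx_{s,j}r_{s,j}^\top$. Let $P$ be a fixed orthogonal projection on $\mathbb R^{d\times q}$ of rank at most three. Under Assumptions 1–2, with probability at least $1-11e^{-\ell}$,*

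$$\|\widehat\theta-\theta\|\le\nu\sqrt d+\eta,\qquad\|P(\widehat\theta-\theta)\|\le\eta.\tag{7}$$

**Theorem 1.** *Under Assumptions 1–2, fix a future. With probability at least $1-\delta$, the following hold.*

1. *Inequality (5) holds for that future. It holds for all futures with $2(\nu\sqrt d+\eta)\zeta$ in place of $2\eta\zeta$.*
2. *For all admissible futures, $\mathcal G(W[v])\ge\mathsf C[v]$ at the computable level $v=R-\nu\sqrt d-\eta-D_0$, and $R\ge a-\eta$.*
3. *The same inequality holds at the nonrandom level $v=a(a-D_0-4\eta)/\sqrt{a^2+d\nu^2}$.*

**Theorem 2.** *Under Assumptions 1–3, with probability at least $1-\delta$, both inequalities in (6) hold for all admissible futures.*

For the minimax result, number the blocks $s=1,\dots,k_{\max}$ from the most recent. They share a feature covariance $\Sigma\succ0$, and $\rho=0$, $\kappa=1$. Each block has $m$ fitting and $m$ audit probes, all static or all mobile, on a grid of size $N\ge\max\{2m,md/\ell\}$.

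Let $K^{(s)}$ be the full-field feature–residual moment of block $s$, and put $\theta^{(s)}=\Sigma^{-1/2}K^{(s)}$. The anchor is $\theta^{(1)}$. The class consists of all instances satisfying Assumptions 1–3 and

$$\|\theta^{(s)}-\theta^{(1)}\|\le\Psi(s),$$

where $\Psi$ is a known nondecreasing envelope with $\Psi(1)=0$. Define

$$a_\star^2=D_1^2+\min_{1\le k\le k_{\max}}\Big\{\Psi(k)^2+h\nu_k^2+D_1\nu_k\sqrt d\Big\}.\tag{8}$$

**Theorem 3.** *Let $\delta\le1/100$.*

1. *SAOC with equal weights on a minimizing window is $\delta$-valid. If $\|\theta^{(1)}\|\ge250a_\star$, its certificate is positive with probability at least $1-\delta$.*
2. *Let $0<a\le\min\{a_\star/30,L_r\}$, with $a/L_r$ rational. There are arbitrarily large $N$ such that every $\delta$-valid procedure has $\Pr(\mathsf C>0)<1/2$ on some instance with $\|\theta^{(1)}\|=a$.*

**Corollary 1.** *Let $\Psi(s)=\Lambda(s-1)$ and $D_1=\Lambda\Delta$, with $\Lambda>0$ and $\Delta\ge1$. For sufficiently long histories,*

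$$a_\star\asymp\Lambda\Delta+(\Lambda hV)^{1/3}+(\Lambda^3\Delta^2dV)^{1/5}+(hV_0)^{1/2}+(\Lambda^2\Delta^2dV_0)^{1/4},$$

*with universal constants. For mobile sensors, $V=(L_r^2+q\sigma^2)/m$ and $V_0=0$. For static sensors, $V=q\sigma^2/m$ and $V_0=L_r^2/m$.*

For mobile sensors, the fifth-root term dominates when $(h/d)^{5/6}\ll\Lambda\Delta/(\Lambda dV)^{1/3}\ll1$.

The last two results also take $\rho=0$ and $\kappa=1$. For a correction $W$, let $\Theta$ be the cosine between $\Sigma^{1/2}W$ and $\theta$, with $\Theta=0$ if $W=0$.

**Proposition 2.** *Consider $k$ equally weighted blocks with $m$ static or mobile probes each. Let $a/L_r\in(0,1]$ be rational. Along a sequence $N\to\infty$, every observer has an instance with signal $a$ on which*

$$\mathbb E\Theta^2\le\frac{1+C_0a^2/\nu_k^2}{d}+o(1),\qquad\inf_{\rm admissible}\mathcal G(W)\le\big((a-D_0)_+\Theta-D_1\big)_+^2.$$

*Here $C_0=16$ in general and $C_0=1$ if $\sigma=0$.*

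Thus the alignment factor in (6) is optimal in order for $a\ge\nu_k$. For noiseless fitting probes and $\nu_k\sqrt h\ll a\ll\nu_k\sqrt d$, its leading constant is also optimal.

**Proposition 3.** *Consider two equally weighted, noiseless blocks with $m$ probes each. A procedure that is $\delta$-valid under arbitrary mask dependence has $\Pr(\mathsf C>0)\le\delta$ on some instance with $a^2=L_r^2(d-1)/\max\{2m,d\}$.*

Hence the term $\nu\sqrt d$ in Theorem 1(2) cannot be reduced in order under Assumptions 1–2 alone.

### A.3 Concentration under dependent masks

Two facts hold under any dependence. First, sub-Gaussian parameters add under summation, by Hölder's inequality. Second, for any probability weights $p_g$, Jensen's and Markov's inequalities give

$$\max_g\mathbb Ee^{Y_g}\le e^c\quad\Longrightarrow\quad\Pr\Big(\sum_gp_gY_g>c+\ell\Big)\le e^{-\ell}.\tag{9}$$

**Lemma 1.** *Let $Z_g$ be random vectors and $0\preceq Q_g\preceq\lambda I$ random operators, with $\lambda>0$. Suppose $\mathbb E\exp(\langle G,Z_g\rangle-\frac12\langle G,Q_gG\rangle)\le1$ for all fixed $G$. For fixed $\tau>0$, outside an event of probability at most $e^{-\ell}$,*

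$$\sum_gp_g\operatorname{tr}Q_g\le\tau\quad\Longrightarrow\quad\Big(\sum_gp_g\|Z_g\|^2\Big)^{1/2}\le\sqrt\tau+\sqrt{2\lambda\ell}.$$

*Proof.* Integrating over $G\sim\mathcal N(0,tI)$ gives

$$\mathbb E\Big[\det(I+tQ_g)^{-1/2}\exp\big(\tfrac t2\langle Z_g,(I+tQ_g)^{-1}Z_g\rangle\big)\Big]\le1.$$

Since $\det(I+tQ_g)\le e^{t\operatorname{tr}Q_g}$, we may apply (9) with $c=0$ to $Y_g=\frac t2(\|Z_g\|^2/(1+t\lambda)-\operatorname{tr}Q_g)$. Under the trace condition, this yields $\sum_gp_g\|Z_g\|^2\le(1+t\lambda)(\tau+2\ell/t)$. Take $t=\sqrt{2\ell/(\lambda\tau)}$. □

**Proof of Proposition 1.** Within a chain, let $\mathbb E_{i-1}$ condition on its first $i-1$ probe locations. The next location is uniform among the unvisited locations of its block. Therefore

$$\mathbb E_{i-1}y_iy_i^\top\preceq A_i,\qquad\sum_iA_i=\Gamma_g,\qquad\mathbb E_{i-1}y_ir_i^\top=\frac1{m_sN_s}\sum_{j\text{ unvisited}}x_{s,j}r_{s,j}^\top.$$

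Over one block, the last sum counts an unprobed location $m_s$ times and a probe with $n$ predecessors $n+1$ times. Hence, summing over all chains,

$$\theta=\sum_i\big(\mathbb E_{i-1}y_ir_i^\top+\check y_ir_i^\top\big).$$

Within chain $g$, put $\bar y_i=\Gamma_g^{-1/2}y_i$ and $X_i=\xi_i\bar y_ir_i^\top/L_r$. Define

$$Z_g=\sum_i(X_i-\mathbb E_{i-1}X_i),\qquad F_g=\sum_i\mathbb E_{i-1}\big[(1-\xi_i)\bar y_ir_i^\top\big]/L_r.$$

With $c_i=\xi_iy_i+\check y_i$, the error is

$$\widehat\theta-\theta=L_r\sum_g\Gamma_g^{1/2}(Z_g-F_g)+\Xi,\qquad\Xi=\sum_ic_i\varepsilon_i^\top.\tag{10}$$

For any matrices $Y_g$, Cauchy–Schwarz gives

$$L_r\Big\|\sum_g\Gamma_g^{1/2}Y_g\Big\|\le\nu_r\Big(\sum_gp_g\|Y_g\|^2\Big)^{1/2}.\tag{11}$$

*Screening bias.* The first test in (2) keeps $B_i$ positive definite. Its final value is $4M\Gamma_g-\sum_i\xi_iy_iy_i^\top$, so

$$\sum_i\xi_i\bar y_i\bar y_i^\top\preceq4MI.\tag{12}$$

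Put $\chi_i=y_i^\top(B_i')^{-1}y_i$ and $\Phi_i=\operatorname{tr}((B_i')^{-1}A_i)$. Then $\Phi_i$ is predictable and $\mathbb E_{i-1}\chi_i\le\Phi_i$. Moreover,

$$\det B_{i-1}\le e^{-3M\Phi_i}\det B_i',\qquad\det B_i=(1-\xi_i\chi_i)\det B_i'.$$

Since $(1-\xi_i\chi_i)^{-1}\le1+2\chi_i$ and $M\ge1$,

$$\mathbb E_{i-1}\frac{\det B_{i-1}}{\det B_i}\le e^{-3M\Phi_i}(1+2\Phi_i)\le e^{-M\Phi_i}.$$

Thus $\exp(M\sum_{l\le i}\Phi_l)\det B_0/\det B_i$ is a supermartingale. The final determinant is at most $4^d\det B_0$, so $\mathbb E\exp(M\sum_i\Phi_i)\le4^d$.

Let $\gamma_i=\mathbb E_{i-1}(1-\xi_i)$. Markov's inequality for the two tests gives $\sum_i\gamma_i\le2\sum_i\Phi_i+\ell$. For every unit $G$,

$$\langle G,F_g\rangle\le\sum_i\sqrt{\gamma_i\,\mathbb E_{i-1}\|G^\top\bar y_i\|^2}\le\Big(\sum_i\gamma_i\Big)^{1/2}.$$

Apply (9) and use $d/M\le\sqrt{d\ell}$. Except with probability $e^{-\ell}$,

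$$\sum_gp_g\|F_g\|^2\le2(d\log4+\ell)/M+\ell\le4h.\tag{13}$$

*Sampling fluctuation.* For real $u$, $e^{u-u^2/6}\le1+u+u^2/3$. Indeed, the logarithm of the right side divided by the left vanishes at zero and has derivative $u^3/(9+9u+3u^2)$. Applying this conditionally to $u=\langle G,X_i\rangle$ and iterating verifies the exponential hypothesis of Lemma 1 with

$$Q_g=\tfrac13\sum_iX_i\otimes X_i+\tfrac23\sum_i\mathbb E_{i-1}(X_i\otimes X_i).$$

Since $\langle G,X_i\rangle^2\le\xi_i\|G^\top\bar y_i\|^2$, (12) gives $Q_g\preceq2MI$. Also $\operatorname{tr}Q_g\le T_g/3+2d/3$, where $T_g=\sum_i\xi_i\|\bar y_i\|^2$.

The summands of $T_g$ lie in $[0,4M]$, and their conditional means sum to at most $d$. Hence $\mathbb Ee^{tT_g}\le e^{(t+4Mt^2)d}$ for $0<t\le1/(4M)$. Use (9) with $1/t=4M+2\sqrt{Md/\ell}$. Except with probability $e^{-\ell}$, this gives $\sum_gp_gT_g\le(\sqrt d+2\sqrt h)^2$. With one further exception of probability $e^{-\ell}$, Lemma 1 gives

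$$\Big(\sum_gp_g\|Z_g\|^2\Big)^{1/2}\le\sqrt d+4\sqrt h.\tag{14}$$

*Measurement noise.* Assume $\sigma>0$, since otherwise $\Xi=0$. Let $J=\sum_ic_ic_i^\top$, summed over all chains. We have $\sum_i\check y_i\check y_i^\top\preceq\sum_s(m_s/N_s)\Gamma_s\preceq\Gamma$. With (12), this gives

$$\|J\|_2\le(2\sqrt M+1)^2\|\Gamma\|_2\le9M\|\Gamma\|_2.$$

Within chain $g$, the variables $\ell\xi_i\|y_i\|^2/\operatorname{tr}\Gamma_g$ lie in $[0,1]$, and their conditional means sum to at most $\ell$. The exponential of their sum therefore has mean at most $e^{(e-1)\ell}$. Apply (9) with weights $\operatorname{tr}\Gamma_g/\operatorname{tr}\Gamma$. Except with probability $e^{-\ell}$, we obtain $\sum_i\xi_i\|y_i\|^2\le e\operatorname{tr}\Gamma$, and so

$$\operatorname{tr}J\le(\sqrt e+1)^2\operatorname{tr}\Gamma\le9d\|\Gamma\|_2.$$

Condition on the ordered masks. Apply Lemma 1 to the $q$ columns of $\sqrt q\,\Xi$, with weights $1/q$, operators $q\sigma^2J$, $\lambda=M\nu_\varepsilon^2$ and $\tau=d\nu_\varepsilon^2$. With one further exception of probability $e^{-\ell}$,

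$$\|\Xi\|\le\nu_\varepsilon(\sqrt d+\sqrt{2h}).$$

Together with (10), (11), (13) and (14), this proves the first bound in (7).

*Fixed directions.* Fix a unit $G$. The variable $\langle G,\Gamma_g^{1/2}Z_g\rangle$ is $\sqrt{2M}\|\Gamma_g^{1/2}G\|$-sub-Gaussian, and $L_r\sum_g\|\Gamma_g^{1/2}G\|\le\nu_r$ by Cauchy–Schwarz. Summing over columns shows that $\langle G,\Xi\rangle$ is $\sqrt M\nu_\varepsilon$-sub-Gaussian.

Consequently, the component along $G$ of (10), with the $F_g$ omitted, is $\sqrt{2M}\nu$-sub-Gaussian. Its absolute value exceeds $2\nu\sqrt h$ with probability at most $2e^{-\ell}$. Apply this to an orthonormal basis of the range of $P$, and add the bias bounded by (11) and (13):

$$\|P(\widehat\theta-\theta)\|\le(2\sqrt3+2)\nu\sqrt h\le\eta.$$

The exceptional probabilities total at most $11e^{-\ell}$. □

### A.4 Full-field certificates

For admissible futures and $c\ge0$, (1) gives $\mathcal G(cH^{-1/2}U)\ge2c(\langle U,\theta^\circ\rangle-D_1)-\kappa c^2$. Hence

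$$v\le\langle U,\theta^\circ\rangle\ \text{ or }\ v\le0\quad\Longrightarrow\quad\mathcal G(W[v])\ge\mathsf C[v].\tag{15}$$

Let the range of $P$ contain $\theta$ and $\theta^\circ$. Write $I=\langle\widehat\theta,\theta\rangle$ and $R_0=\sqrt{a^2+d\nu^2}$. On (7),

$$I\ge a^2-a\eta,\qquad\langle\widehat\theta,\theta^\circ\rangle\ge I-D_0(a+\eta),\qquad a-\eta\le R\le R_0+2\eta.\tag{16}$$

The middle bound uses $\|P\widehat\theta\|\le a+\eta$. The upper bound on $R$ follows from $R^2\le a^2+2a\eta+(\nu\sqrt d+\eta)^2$. If $R=0$, then $a\le\eta$ and all claims about $W[v]$ are trivial. We therefore assume $R>0$ when proving them.

**Proof of Theorem 1.** Let $P$ project onto the span of $\theta$, $\theta^\circ$ and $\theta^+-\widetilde\Sigma^+\theta$. With $E=\widehat\theta-\theta$,

$$\mathcal G(\widehat W)=\mathcal G(W^F)+2\langle E,\theta^+-\widetilde\Sigma^+\theta\rangle-\langle E,\widetilde\Sigma^+E\rangle.$$

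Now (7) proves part 1. Part 2 follows from (15), (16) and $\langle U,\theta^\circ\rangle\ge R-\|E\|-D_0$.

For part 3, we may assume $a>D_0+4\eta$. Then (16) gives

$$\langle U,\theta^\circ\rangle\ge\frac{a(a-D_0-2\eta)}{R_0(1+2\eta/a)}\ge\frac a{R_0}(a-D_0-4\eta),$$

and (15) applies. □

**Comparison with BROC.** BROC's Corollary 3 assumes $\|\varphi_{s,j}\|\le L_\varphi$. Its lower bound on the gain is

$$\mathsf B-2\bar\eta\|K^+-\Sigma^+W^F\|-\|\Sigma^+\|_2\bar\eta^2,$$

where $\mathsf B\le\mathcal G(W^F)$ collects its signal and drift terms. Put $\mu=\lambda_{\min}(H)$, $u_1=\sum_sw_s/\sqrt{m_s}$ and $u_2=(\sum_sw_s^2/m_s)^{1/2}$. Its Equations 48–55 give

$$\bar\eta\gtrsim\frac{L_\varphi}\mu\sqrt{d\ell}\,\big(\sqrt q\,L_ru_1+\sqrt q\,\sigma u_2\big).$$

With singleton chains and $p_s\propto w_s/\sqrt{m_s}$, the bound $\|\Gamma_s\|_2\le w_s^2L_\varphi^2/(m_s\mu)$ gives

$$\frac{\nu\sqrt d+\eta}{\sqrt\mu}\lesssim\frac{L_\varphi}\mu\sqrt{d+\ell}\,\big(L_ru_1+\sqrt q\,\sigma u_2\big)\lesssim\bar\eta.$$

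Also $\zeta\le\|K^+-\Sigma^+W^F\|/\sqrt\mu$ and $\|\widetilde\Sigma^+\|_2\le\|\Sigma^+\|_2/\mu$. Thus $\widehat W$ satisfies BROC's bound for all futures at once, with $\bar\eta$ multiplied by a universal constant.

Changing the observer is necessary, as an example in the spirit of Shamir (2015) shows. Take one noiseless block with $q=1$ and $N=10m$, and let the future equal this block. Set $(z,r)=(1,1)$ everywhere except at one location, where $(z,r)=(z_0,0)$. With probability $0.9$ that location is missed, and BROC fits $(1+z)/(2+\rho)$. Its gain then tends to $-\infty$ as $z_0\to\infty$, while the right side of (5) stays bounded below.

**Proof of Theorem 2.** Condition on the fitting data and their ordering. The scalar audit residuals are bounded by $L_r$, and their noise is $\sigma\sqrt q$-sub-Gaussian. The audit analogue of $\Gamma_s$ is at most $\langle U,\Gamma_sU\rangle/\alpha$, so the analogue of $\nu$ is at most $\nu/\sqrt\alpha$. In dimension one, $h\le2\ell$. By Proposition 1, except with probability $11e^{-\ell}$,

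$$\Big|\widehat\theta'-\sum_s\frac1{N_s}\sum_{j\notin S_s}\langle U^\top x_{s,j},r_{s,j}\rangle\Big|\le6\nu\sqrt{2\ell/\alpha}.$$

The remaining error in $T$ is $\langle U,\Xi'\rangle$, where $\Xi'=\sum_sN_s^{-1}\sum_{j\in S_s}x_{s,j}\varepsilon_{s,j}^\top$. The outer products of its coefficient vectors sum to at most $\pi\Gamma$. Conditioning only on the masks and applying Lemma 1 columnwise gives, except with probability $e^{-\ell}$,

$$\|\Xi'\|\le\tfrac13\nu_\varepsilon\sqrt\pi(\sqrt d+\sqrt{2\ell}).$$

Since $6\sqrt2+\sqrt2/3<9$, both (7) and $|T-\langle U,\theta\rangle|\le b$ hold with probability at least $1-23e^{-\ell}=1-\delta$. Work on this event.

*Validity.* Suppose $\widehat v>0$. Then $\sqrt I\ge\widehat a>D_0$. The first bound in (16) implies $a\le\sqrt I+\eta$. Because $u^2-D_0u$ increases for $u\ge D_0$,

$$R\langle U,\theta^\circ\rangle\ge I-D_0\sqrt I-2D_0\eta\ge R\widehat v.$$

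Now (15) proves the first inequality in (6).

*Size.* We may assume $a>D_0+12\omega$. Since $R\le a+\nu\sqrt d+\eta$,

$$\widehat a^2\ge I-2bR\ge a^2-3a\omega-4\omega^2\ge(a-4\omega)^2.$$

In particular $\widehat a\ge D_0$, so

$$R\widehat v\ge\widehat a(\widehat a-D_0-2\omega)\ge(a-4\omega)(a-D_0-6\omega).$$

Dividing by $R\le R_0(1+2\omega/a)$ gives

$$\widehat v\ge\frac a{R_0}\Big(1-\frac{6\omega}a\Big)(a-D_0-6\omega)\ge\frac a{R_0}(a-D_0-12\omega).\qquad\square$$

### A.5 Limits of sparse sensing

Divide the grid into $d$ equal cells with forecasts $0,e_1,\dots,e_q$. If $\varphi_c$ is the feature of cell $c$, the matrices

$$G_c=(dq)^{-1/2}\Sigma^{-1/2}\varphi_c\mathbf 1^\top,\qquad c=1,\dots,d,$$

are orthonormal. Fix a profile $f_s\in[0,1]$ with $f_1=1$ and $f_s=0$ for $s>k$.

Draw $\beta$ uniformly from $\{\pm1\}^d$. In cell $c$, arrange signs $\varsigma_j$ uniformly subject to having average $\beta_ca/L_r$. Use one arrangement for all blocks under static sensing, and independent arrangements under mobile sensing. Set

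$$r_{s,j}=f_sL_r\varsigma_j\mathbf 1/\sqrt q,\qquad\varepsilon_{s,j}=\sigma g_{s,j}\mathbf 1,$$

with independent standard Gaussian $g_{s,j}$. Then $\theta^{(s)}=f_sa\,d^{-1/2}\sum_c\beta_cG_c$. Call this mixture of instances $\mathbb P_1$. Define $\mathbb P_0$ in the same way with all cell averages zero. Since $a/L_r$ is rational, both exist for arbitrarily large $N$.

With $\bar m$ probes per block, define

$$\mathcal I=\frac{\bar m}m\,a^2\min\Big\{\frac{n_k}{L_r^2},\frac{mk}{q\sigma^2}\Big\}\le C_0\frac{\bar m}m\frac{a^2}{\nu_k^2}.$$

**Lemma 2.** *As $N\to\infty$, uniformly over observable events $\mathcal A$ and estimators $U$ with $\|U\|\le1$,*

$$\mathbb E_1\frac{\langle U,\theta^{(1)}\rangle^2}{a^2}\le\frac{1+\mathcal I}d+o(1),\qquad\mathbb P_1(\mathcal A)^2\le\mathbb P_0(\mathcal A)\,e^{\min\{\mathcal I,\mathcal I^2/(2d)\}}+o(1).$$

*Proof.* Blocks after $k$ contain only noise. The others probe $n=(\bar m/m)n_k$ signs, each read $k'=mk/n_k$ times. Given $\beta$, their cells and values converge in total variation to independent draws. Given the cells, the addresses within them have the same law under both mixtures and are independent of $\beta$ and the readings. It therefore suffices to treat independent draws.

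For one sign, let $P_\pm$ be the laws of its readings. Write their densities relative to $(P_++P_-)/2$ as $1\pm\psi$, where $|\psi|\le1$. In cell $c$, the density given $\beta$ is $1+\beta_c\sqrt t\,\psi$, where $t=a^2/L_r^2$. The Hellinger affinity between the two values of $\beta_c$ is

$$\mathsf A=\mathbb E_0\sqrt{1-t\psi^2}\ge\sqrt{1-t}.$$

If $\sigma>0$, the Gaussian affinity of $P_+$ and $P_-$ is at least $e^{-u/2}$, where $u=k'L_r^2/(q\sigma^2)$. Concavity in $t$ then gives $\mathsf A\ge1-t+te^{-u/2}\ge1-tu/2$. Hence $1-\mathsf A^2\le t\min\{1,u\}$, with $u=\infty$ if $\sigma=0$. Jensen's inequality gives $t\mathbb E_0\psi^2\le1-\mathsf A^2$. Summing over the $n$ signs,

$$\sum_it\,\mathbb E_0\psi_i^2\le\sum_i(1-\mathsf A_i^2)\le\mathcal I.\tag{17}$$

Condition on the cell labels. Affinities multiply over independent observations, so the same Jensen argument bounds the mean square of $\mathbb E[\beta_c\mid\text{data}]$ by

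$$1-\prod_{i\text{ in cell }c}\mathsf A_i^2\le\sum_{i\text{ in cell }c}(1-\mathsf A_i^2).$$

Thus $\mathbb E\|\mathbb E[\beta\mid\text{data}]\|^2\le\mathcal I$. The coordinates of $\beta$ are independent given the data, so the posterior covariance is at most the identity. Since $\sum_c\langle U,G_c\rangle^2\le1$, the first claim follows.

For the second claim, let $\beta'$ be an independent copy of $\beta$. The likelihood ratio has second moment

$$\mathbb E_{\beta,\beta'}\prod_i\Big(1+t\,\mathbb E_0\psi_i^2\,\frac{\langle\beta,\beta'\rangle}d\Big)\le\cosh(\mathcal I/d)^d\le e^{\min\{\mathcal I,\mathcal I^2/(2d)\}},$$

where we used (17) and the nonnegativity of the factors. Apply Cauchy–Schwarz. □

**Proof of Proposition 2.** Take $\bar m=m$ and $f_s=1$ for all $k$ blocks. Let $U$ be the direction of $\Sigma^{1/2}W$, or zero if $W=0$. Lemma 2 bounds $\mathbb E\Theta^2$ under the mixture, hence on some instance. Choose $\theta^\circ=(1-D_0/a)_+\theta$. The future with $\Sigma^+=\Sigma$ and $\theta^+=\theta^\circ-D_1U$ is admissible and is realized by an affine residual field. With $c=\|\Sigma^{1/2}W\|$, its gain is

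$$2c\big((a-D_0)_+\Theta-D_1\big)-c^2\le\big((a-D_0)_+\Theta-D_1\big)_+^2.\qquad\square$$

**Proof of Proposition 3.** Take $N=\max\{2m,d\}$. Give $q$ marked locations the forecasts $e_1,\dots,e_q$, and give all others forecast zero. In the first block, the residual is $L_r\beta_ce_1$ at marked location $c$ and zero elsewhere, with independent uniform signs $\beta_c$. The second block has either the same residuals or their negatives. The residuals are affine in the forecasts, so $a^2=L_r^2q/N$ in the first case and $a=0$ in the second.

Let the masks be the first $m$ and the next $m$ entries of a uniform permutation of the grid. Each mask is uniform, and no sign is read twice. The observations therefore have the same law in both cases. In the second case, with anchor zero, the future $\theta^+=0$ is admissible and has nonpositive gain. Thus $\Pr(\mathsf C>0)\le\delta$ under both mixtures, and hence on some instance of the first. □

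### A.6 The threshold under delay and drift

**Proof of Theorem 3.** For part 1, let $k$ minimize (8) and put $a_1=\|\theta^{(1)}\|$. Averaging the latest $k$ blocks permits $D_0=\Psi(k)\le a_\star$ and gives $a\ge a_1-a_\star$. Theorem 2 proves validity.

Here $\nu=\nu_k$, $\alpha=1$ and $\pi d\le\ell$, so $\omega\le10\nu_k\sqrt h\le10a_\star$. If $a_1\ge250a_\star$, then $a-D_0-12\omega\ge a_1-122a_\star\ge a_1/2$. Hence

$$\frac{a(a-D_0-12\omega)}{\sqrt{a^2+d\nu_k^2}}\ge\min\Big\{\frac{a_1}3,\frac{a_1^2}{6\nu_k\sqrt d}\Big\}>D_1,$$

because $D_1\le a_\star$ and $D_1\nu_k\sqrt d\le a_\star^2$. By (6), the certificate is positive.

For part 2, put $k=\max\{s:\Psi(s)<a\}$ and $f_s=(1-\Psi(s)/a)_+$. Use the construction of Appendix A.5 with $\bar m=2m$, so that $\mathcal I\le32a^2/\nu_k^2$. Both mixtures lie in the class, since $\|\theta^{(s)}-\theta^{(1)}\|\le\min\{a,\Psi(s)\}$. Evaluating (8) at this $k$ and using $\Psi(k)<a\le a_\star/30$ gives

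$$225a^2\le\max\{D_1^2,\ h\nu_k^2,\ D_1\nu_k\sqrt d\}.\tag{18}$$

There are three cases.

*Case 1: $a\le D_1$.* The future $\theta^+=0$ is admissible, so validity gives $\mathbb P_1(\mathsf C>0)\le\delta$.

*Case 2: $192a^2\le h\nu_k^2$.* Put $\ell_0=\log(1/\delta)\ge\ell/2$. Then

$$\mathcal I\le h/6\le(\sqrt{d\ell_0}+\ell_0)/3\le\max\{\sqrt{d\ell_0},\ell_0/2\}.$$

The exponential in Lemma 2 is therefore at most $\delta^{-1/2}$. Validity gives $\mathbb P_0(\mathsf C>0)\le\delta$, so $\mathbb P_1(\mathsf C>0)\le\delta^{1/4}+o(1)$.

*Case 3: neither condition holds.* By (18), $225a^2\le D_1\nu_k\sqrt d$. Since $1\le h<192a^2/\nu_k^2$, we also have $1+\mathcal I\le224a^2/\nu_k^2$. Let $U$ be the direction of $\Sigma^{1/2}W$. The admissible future $\theta^+=\theta^{(1)}-D_1U$ has positive gain only if $\langle U,\theta^{(1)}\rangle>D_1$. Validity, Lemma 2 and Markov's inequality give

$$\mathbb P_1(\mathsf C>0)\le\delta+\frac{224a^4}{d\nu_k^2D_1^2}+o(1)\le\delta+\frac1{200}+o(1).$$

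In every case the probability is below $1/2$ for large $N$, uniformly over procedures. Some instance in the mixture therefore has probability below $1/2$. □

**Proof of Corollary 1.** We have $\nu_k^2\asymp V_0+V/k$. Since $\Delta\ge1$,

$$a_\star^2\asymp(\Lambda\Delta)^2+hV_0+\Lambda\Delta\sqrt{dV_0}+\min_k\Big\{\Lambda^2k^2+\frac{hV}k+\Lambda\Delta\sqrt{\frac{dV}k}\Big\}.$$

Let $u=\max\{(\Lambda hV)^{1/3},(\Lambda^3\Delta^2dV)^{1/5}\}$ and assume $k_{\max}\ge\lceil u/\Lambda\rceil$. At $k=\lceil u/\Lambda\rceil$, the expression in braces is $O(u^2+\Lambda^2)$. For any $k$, either $\Lambda k\ge u$ or one of its other two terms is at least $u^2$. Taking square roots proves the claim. □
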